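\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}
\biboptions{authoryear}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\be}{\boldsymbol\varepsilon}
\newcommand{\RSS}{\operatorname{RSS}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{frontmatter}

\title{Prediction by Bayesian variable selection on arbitrary designs\\ in a bounded number of sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guarantees for the add-delete samplers used in Bayesian variable selection rest on eigenvalue conditions that rule out severe collinearity. We prove a prediction guarantee that holds for every design matrix. The sampler is the usual one for a $g$-prior, run with inflated inclusion probabilities and an inflated error variance. If the coefficients follow a spike-and-slab $g$-prior, with or without a ridge parameter, it reduces the prediction error to a fraction $\eta$ of the nominal signal energy within $O(\eta^{-2})$ sweeps through the predictors. For $k$ expected active predictors among $p$, and a fixed accuracy and signal-to-noise ratio, this takes $O(k\log(p/k))$ observations. The signal energy required is of optimal order. A second theorem covers all coefficient vectors on most supports. Neither result involves a condition number or requires the chain to mix. Finally, we give a design on which the same sampler needs exponentially many sweeps when the inclusion probabilities are not inflated.
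\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{intro}

Regression problems with many more candidate predictors than observations are common, and the predictors are seldom close to independent. Bayesian variable selection is attractive here, because an average over models does not have to decide between nearly equivalent predictors. In practice this average is computed by Markov chain Monte Carlo (MCMC). What matters to the user is therefore the accuracy of a finite run.

We study this question in the linear model
\begin{equation}
\y=\bmu+\be,\qquad \bmu=\X\bb,\qquad \be\sim\mathcal N(\mathbf 0,\sigma^2I_n),
\end{equation}
with the prediction loss $\|\widehat\bmu-\bmu\|^2$. No assumption is made on $\X\in\mathbb R^{n\times p}$. Its columns may be scaled arbitrarily and may be nearly or exactly dependent.

If computation is ignored, Bayesian prediction needs no condition on the design \citep{Castillo2015}. Much less is known about the samplers, which typically add or delete one predictor at a time \citep{George1993,Madigan1995}. \citet{Yang2016} proved polynomial mixing of such a chain, with additional swap moves, under a restricted eigenvalue condition and conditions on the size of the coefficients. \citet{Atchade2021} and \citet{Zhou2022} obtained bounds for warm starts and for informed proposals, again under eigenvalue conditions. The posterior samplers of \citet{Kumar2025,Kumar2026} assume restricted isometry or Gaussian designs. For worst-case designs and coefficients, there are complexity-theoretic obstacles to efficient sparse prediction \citep{Zhang2014}.

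The closest earlier result is due to \citet{Chandrasekaran2025}, who discovered that an arbitrary design becomes tractable when the support is random. Their algorithm constructs a preconditioner and then solves a convex program. For $k$ active predictors it needs on the order of $(k^4+k^2\log p)(\log\log\kappa)^2$ observations, where $\kappa$ is a sparse condition number. Their result does not concern MCMC.

Our starting point is the method of \citet{Posch2019}, which combines a $g$-prior with a ridge parameter and an add-delete Metropolis-Hastings algorithm. Its finite runs predicted well in simulations with strongly correlated predictors, whereas the accompanying theorem concerns the exact posterior for fixed $p$. Two features of that method suggested our approach. First, its prior gives the weight $\tilde p(l)$ to each model of size $l$, so that the size has distribution proportional to $\binom pl\tilde p(l)$. This favors far larger models than $\tilde p$ indicates. Second, the error variance is moved by a random walk, and so acts as a temperature.

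We show that a generous model prior together with a raised temperature makes the sampler work on every design. Under such a prior the current model always contains some randomly chosen predictors, and these act as a preconditioner. The key observation is that the hat matrix of the true predictors together with the random ones, averaged over the latter, is nearly an additive function of the true predictors. Hence the signal can be found one predictor at a time.

We prove this by applying the Hoeffding decomposition and the noise operator \citep{Efron1981,ODonnell2014} to hat matrices. The use of entropy dissipation to analyze a chain that has not mixed is taken from \citet{Liu2024}. We also use the basic inequality for greedy approximation \citep{Barron2008} and a PAC-Bayesian change of measure \citep{Catoni2007}.

Section \ref{methodology} presents the model, the algorithm and the main results. Section \ref{studies} gives lower bounds on two particular designs. The theorems are proved in the appendix.

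\section{Methodology}
\label{methodology}

For $\A\subseteq\{1,\dots,p\}$, let $P_\A$ be the orthogonal projection onto the column space of $\X_\A$, and let $\RSS(\A)=\|\y-P_\A\y\|^2$. We write $\preceq$ for the positive semidefinite order, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix. The letters $C$ and $c$ denote positive absolute constants.

\subsection{Hierarchical representation of the model}
\label{model}

The coefficient vector is independent of $\be$ and vanishes outside the random set $\cS=\{j:\gamma_j=1\}$, where
\begin{align}
&\gamma_j\sim\text{Bernoulli}(\pi_j)\ \text{ independently},\qquad 0<\pi_j\le\tfrac12,\label{support}\\
&\E(\bmu\bmu^T\mid\cS)\preceq g\sigma^2P_\cS.\label{slab}
\end{align}
Condition \eqref{slab} holds with equality for the $g$-prior of \citet{Zellner1986}, with a generalized inverse if necessary. It also holds, for every $\lambda>0$, for the ridge version
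$$\bb_\cS\mid\cS\sim\mathcal N\big(\mathbf 0,(g^{-1}\sigma^{-2}\X_\cS^T\X_\cS+\lambda I)^{-1}\big)$$
that \citet{Posch2019} adopted from \citet{Gupta2007} and \citet{Baragatti2012}. We put
\begin{equation}
k=\sum_{j=1}^p\pi_j,\qquad H=\sum_{j=1}^p\pi_j\log\frac1{\pi_j},
\end{equation}
and assume $k\ge1$. Thus $k$ is the expected model size, and $H\ge k\log2$ is the entropy of the model prior up to a constant factor. Equal inclusion probabilities give $H=k\log(p/k)$, and informative ones give a smaller value. We call $gk\sigma^2$ the nominal signal energy. It bounds $\E\|\bmu\|^2$, and equals it for the $g$-prior when the selected columns are linearly independent.

\subsection{Metropolis-Hastings algorithm}
\label{metropolis}

The algorithm has an inflation factor $K\ge8$, a temperature $\tau>0$ and a run length $T$. Predictor $j$ is called \emph{free} if $K\pi_j\le1/2$. Put $q_j=K\pi_j$ for free predictors and $q_j=1$ for the others, which stay in the model throughout. Let $Q$ be the law of a set that contains each $j$ independently with probability $q_j$. The target distribution is
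\begin{equation}
\Pi(\A)\propto Q(\A)\exp\Big(-\frac{\RSS(\A)}{2\tau}\Big).\label{target}
\end{equation}
On models with independent columns, this is the $g$-prior posterior with error variance $\tau g/(1+g)$ and prior odds $\sqrt{1+g}\,q_j/(1-q_j)$. It can also be read as a fractional posterior \citep{Bhattacharya2019}.

The chain $(\A_t)$ starts with no free predictor in the model. Each free predictor has an independent Poisson clock of rate one. When the clock of $j$ rings, the proposal $\A'$ adds $j$ to the current model $\A$ or deletes it. With $\varrho=\Pi(\A')/\Pi(\A)$, the proposal is accepted with probability $\min(1,\varrho)$. All results also hold for the Gibbs rule $\varrho/(1+\varrho)$.

One unit of time is a \emph{sweep} and contains at most $p$ proposals on average. The first sweep is discarded, and the prediction is the average of the least squares fits
\begin{equation}
\widehat\bmu=\frac1T\int_1^{T+1}P_{\A_t}\y\,dt.\label{output}
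\end{equation}

\subsection{Predictive consistency}
\label{consistency}

In the main result, expectations are taken over $\bb$, $\be$ and the chain.

\begin{theorem}\label{theo1}
Assume \eqref{support} and \eqref{slab}, and put $s^2=gk\sigma^2$. Let $m$ be a positive integer with $s^2\ge8m^3\sigma^2H$, and choose
$$K=8m^2,\qquad\tau=\frac{s^2}{m^2H},\qquad T=m^2.$$
Then, for every design matrix $\X$,
\begin{equation}
\E\|\widehat\bmu-\bmu\|^2\le\frac{Cs^2}{m}.\label{main}
\end{equation}
Moreover, $\E|\A_t|\le Cm^2H$ for all $t$.
\end{theorem}

For a given relative accuracy, the number of sweeps thus depends on none of $n$, $p$, $k$ and $\X$. Suppose that the inclusion probabilities are equal and that the signal-to-noise ratio $s^2/(n\sigma^2)$ is fixed. Then the relative error tends to zero whenever $n/(k\log(p/k))\to\infty$, and the number of sweeps may grow arbitrarily slowly.

The next result drops the prior on the coefficients. They may be chosen after the design and the support have been seen.

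\begin{theorem}\label{theo2}
Let $m$ be a positive integer and $0<\delta<1$. Put
$$M=\frac{3km}{\delta},\qquad L=24\log M,\qquad H'=\frac{k^2L+H}{\delta}.$$
Let $s^2\ge8m^3\sigma^2H'$, and choose $K=8M\lceil mL\rceil$, $\tau=s^2/(m^2H')$ and $T=m^2$. For every design matrix $\X$ there is a family $\mathcal F$ of models, of probability at least $1-\delta$ under \eqref{support}, with the following property. The bound \eqref{main} holds for every fixed $\bb$ that vanishes outside a member of $\mathcal F$ and satisfies $\|\X\bb\|^2\le s^2$.
\end{theorem}

Take $s^2=n$ and equal inclusion probabilities. A mean squared prediction error $\eta$ per observation is then reached with
$$n\asymp\frac{\sigma^2}{\delta\eta^3}\Big(k^2\log\frac{2k}{\delta\eta}+k\log\frac pk\Big).$$
The bound of \citet{Chandrasekaran2025} requires $n\asymp\sigma^2\eta^{-2}(k^4/\delta+k^2\log p)(\log\log\kappa)^2$. Theorem \ref{theo2} lowers both powers of $k$ and removes $\kappa$. Their result has the better power of $\eta$ and allows sub-Gaussian errors. Their uniformly distributed support of size $k$ is covered here too. Except with probability $\delta$, it can be placed inside a set of the form \eqref{support} with expected size $2k+8\log(1/\delta)$, provided this is at most $p/2$.

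The target \eqref{target} is not the posterior of the model in Section \ref{model}. At the price of logarithmic factors, it is needed only for the burn-in.

\begin{theorem}\label{theo3}
In the setting of Theorem \ref{theo1}, let $\bmu\mid\cS\sim\mathcal N(\mathbf 0,g\sigma^2P_\cS)$. Stop the chain at an independent uniform time in $[1,T+1]$. Continue with any Markov kernel, possibly depending on $\y$, that leaves the exact posterior of $\cS$ invariant. The model $\A$ obtained after any fixed number of further steps satisfies
$$\E\|P_\A\y-\bmu\|^2\le\frac{Cs^2\log(2p)\log g}{m}.$$
\end{theorem}

One can therefore run a chain that converges to the exact posterior and keep a prediction guarantee at every step, however slow that convergence is.

\section{Comparative studies}
\label{studies}

In this section we use two particular designs to compare the algorithm with the best possible estimator and with the uninflated sampler.

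\subsection{The orthogonal design}

For equal inclusion probabilities $\pi=k/p$, the condition of Theorem \ref{theo1} reads $g\ge8m^3\log(1/\pi)$. No method can improve this order in $\pi$.

To see this, let $\X=I_p$ and $\sigma=1$, and let the slab be $\mathcal N(0,g)$ with $1\le g=o(\log(1/\pi))$. The Bayes risk per coordinate is $\pi g-\E[\beta_j\E(\beta_j\mid y_j)]$, and
$$|\E(\beta_j\mid y_j)|\le|y_j|\min\big(1,2\pi e^{y_j^2/2}\big).$$
Given $\gamma_j=1$ we have $y_j\sim\mathcal N(0,1+g)$, so the minimum tends to zero in probability. H\"older's inequality gives $\E[\beta_j\E(\beta_j\mid y_j)]=o(\pi g)$. Every estimator therefore has risk at least $(1-o(1))s^2$.

\subsection{A design with latent factors}

The equicorrelated designs simulated by \citet{Posch2019} have one common factor. With many factors, the size of the inclusion probabilities decides between a bounded and an exponential number of sweeps.

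\begin{theorem}\label{theo4}
Let $k$ be an even integer with $2\le k\le p/2$, and let $s,\sigma>0$. There is a design with linearly independent columns such that every set of more than $k/2$ predictors supports a vector $\bb$ with $\|\X\bb\|=s$ and the following property. Run the chain for \eqref{target} from the empty model, with any $\tau\ge\sigma^2$ and any common value $q_j=q\le k/(250p)$. If $T+1\le e^{k/2}$, then
$$\mathbb P\big(\|\widehat\bmu-\bmu\|^2\ge s^2/2\big)\ge1-Ce^{-ck}.$$
\end{theorem}

The exact $g$-prior posterior with the correct inclusion probability $k/p$ has the form \eqref{target}, with $q\le2k/(p\sqrt g)$ and $\tau=\sigma^2(1+g)/g$. Theorem \ref{theo4} applies to it once $g$ exceeds an absolute constant, and also to all smaller inclusion probabilities. The failure occurs on all but an exponentially small fraction of the supports, however strong the signal is. Hence the inflation in Theorem \ref{theo2} cannot be omitted, even if the temperature is raised.

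\section{Conclusion}
\label{conclusion}

We have shown that the add-delete sampler, with inflated inclusion probabilities and a raised temperature, predicts accurately on every design after a bounded number of sweeps. Under a spike-and-slab $g$-prior it does so at the optimal order of signal energy. The superfluous predictors, which a multiplicity correction is meant to exclude, are what allows the chain to cope with collinearity.

The results concern prediction at the observed design points. They do not give recovery of the true model, which need not be identifiable. The best relative error provided by Theorem \ref{theo1} is of order $(\sigma^2H/s^2)^{1/3}$, which is slower than the rate attainable without computational limits, and the constants have not been optimized. The coefficients in Theorem \ref{theo4} are not typical of the $g$-prior, so we have not shown that inflation is necessary in Theorem \ref{theo1}.

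\appendix

\section{Proof of Theorem 1}
\label{appA}

Lemmas \ref{lem1} and \ref{lem2} concern the chain, and Lemma \ref{lem3} concerns the design. Lemma \ref{lem4} combines them in a form that also serves for Theorem \ref{theo2}. We repeatedly use the Donsker-Varadhan inequality
\begin{equation}
\E_\nu f\le\KL(\nu\|\rho)+\log\E_\rho e^f.\label{dv}
\end{equation}

Let $\nu_t$ be the law of $\A_t$ given $\y$, and let
$$G_j(\A)=\RSS(\A)-\RSS(\A\cup\{j\})\ge0$$
be the gain from adding predictor $j$. For free $j$ and $\A\not\ni j$ in the support of $Q$, let $a$ and $b$ be the conditional probabilities of $\A$ within the pair $\{\A,\A\cup\{j\}\}$, under $\nu_t$ and $\Pi$ respectively. With $\operatorname{kl}$ the divergence between Bernoulli laws, put
$$D_j(t)=\sum_{\A\not\ni j}\big[\nu_t(\A)+\nu_t(\A\cup\{j\})\big]\operatorname{kl}(a,b).$$
Set $D_j=0$ if $j$ is not free.

\begin{lemma}\label{lem1}
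Fix $\bmu$, let $\tau\ge8\sigma^2$, and put $\Phi=\|\bmu\|^2/\tau+3Kk$. For all $t>0$ and all $j$,
\begin{align}
&\E\Big[\int_0^t\sum_iD_i(u)\,du+\tfrac12\KL(\nu_t\|Q)\Big]\le\Phi,\qquad\E|\A_t|\le4\Phi,\label{budget}\\
&\E G_j(\A_t)\le2\tau\big(\E D_j(t)+\log(1/\pi_j)\big),\label{gain}\\
&\E\|P_{\A_t}\y-\bmu\|^2\le2\E\big[\RSS(\A_t)-\|\be\|^2\big]+40\sigma^2\Phi.\label{loss}
\end{align}
\end{lemma}

\noindent\textit{Proof.}
Let $\tilde P_\A$ project onto the span of $\bmu$ and the columns of $\X_\A$. For fixed $\A$ we have $\E\exp(\|\tilde P_\A\be\|^2/4\sigma^2)\le2^{(|\A|+1)/2}$. Since $\sum_jq_j\le2Kk$ and $Kk\ge8$, we also have $\log\E_Q2^{(|\A|+1)/2}\le Kk$. Thus \eqref{dv} and Jensen's inequality give
\begin{equation}
\E\|\tilde P_{\A_t}\be\|^2\le4\sigma^2\big(\E\KL(\nu_t\|Q)+Kk\big).\label{noise}
\end{equation}

Let $f=\nu_t/\Pi$, write $\A'=\A\cup\{j\}$, and let $\alpha(\A,\A')$ be the acceptance probability. By reversibility,
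$$-\frac d{dt}\KL(\nu_t\|\Pi)=\sum_{j\text{ free}}\ \sum_{\A\not\ni j}\Pi(\A)\alpha(\A,\A')\big(f(\A')-f(\A)\big)\log\frac{f(\A')}{f(\A)}.$$
Both acceptance rules satisfy $\alpha(\A,\A')\ge1-b$. With $1-b$ in place of $\alpha$, a summand equals $[\nu_t(\A)+\nu_t(\A')][\operatorname{kl}(a,b)+\operatorname{kl}(b,a)]$. Hence the right-hand side is at least $\sum_jD_j(t)$.

Up to a term that does not depend on $\nu$, we have $\KL(\nu\|\Pi)=\KL(\nu\|Q)-\E_\nu\|P_\A\y\|^2/2\tau$. Moreover, $\KL(\nu_0\|Q)\le2Kk$. Integration gives
$$\int_0^t\sum_jD_j(u)\,du+\KL(\nu_t\|Q)\le2Kk+\frac{\E_{\nu_t}\|P_\A\y\|^2}{2\tau}\le2Kk+\frac{\|\bmu\|^2+\E_{\nu_t}\|\tilde P_\A\be\|^2}{\tau}.$$
Taking expectations and using \eqref{noise} with $\tau\ge8\sigma^2$ proves the first part of \eqref{budget}. By \eqref{dv}, $\E|\A_t|\le2\Phi+2(e-1)Kk\le4\Phi$.

For \eqref{gain} we may assume that $j$ is free. Then $b\le q_j^{-1}e^{-G_j(\A)/2\tau}$, and so
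$$\operatorname{kl}(a,b)\ge a\log\frac1b-\log2\ge\frac{aG_j(\A)}{2\tau}-\log\frac2{q_j}.$$
Insert this in the definition of $D_j(t)$. Since $q_j\ge2\pi_j$ and $G_j$ vanishes on models containing $j$, \eqref{gain} follows.

Finally, $\mathbf d=P_\A\y-\bmu$ lies in the range of $\tilde P_\A$, so that
$$\RSS(\A)=\|\be-\mathbf d\|^2\ge\|\be\|^2+\tfrac12\|\mathbf d\|^2-2\|\tilde P_\A\be\|^2.$$
By \eqref{noise} and \eqref{budget}, $\E\|\tilde P_{\A_t}\be\|^2\le10\sigma^2\Phi$. This proves \eqref{loss}.\hfill$\square$

\medskip
For a real number $M\ge1$, define a random set $\V$, independent of $(\cS,\bb,\be)$, as follows. Draw $\theta$ uniformly from $[M,2M]$, and then include each $j$ independently with probability $a_j=1-(1-\pi_j)^\theta$.

\begin{lemma}\label{lem2}
Let $K=8MN$ for a positive integer $N$, and fix $t\ge1$. The chain can be coupled with independent copies $\V_1,\dots,\V_N$ of $\V$, jointly independent of $(\cS,\bb,\be)$, such that $\V_i\subseteq\A_t$ for all $i$.
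\end{lemma}

\noindent\textit{Proof.}
Since $G_j\ge0$, a free predictor $j$ enters the model at rate at least $q_j$. It leaves at rate at most one. We construct $\J_t\subseteq\A_t$, starting from $\J_0=\A_0$. Let $\alpha$ denote the current acceptance probability for a free predictor $j$.
\begin{itemize}
\item If $j\notin\A_t$, add it to both sets at rate $q_j$, and to $\A_t$ alone at rate $\alpha-q_j$.
\item If $j\in\J_t$, delete it from both sets at rate $\alpha$, and from $\J_t$ alone at rate $1-\alpha$.
\item If $j\in\A_t\setminus\J_t$, add it to $\J_t$ at rate $q_j$, and delete it from $\A_t$ at rate $\alpha$.
\end{itemize}
Then $(\A_t)$ has the correct rates. Whatever the data are, the free coordinates of $(\J_t)$ are independent two-state chains with rates $q_j$ and $1$. Hence $\J_t$ is independent of $(\cS,\bb,\be)$, contains all predictors that are not free, and contains the others independently with probabilities
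$$\frac{q_j}{1+q_j}\big(1-e^{-(1+q_j)t}\big)\ge\frac{q_j}4=2MN\pi_j.$$
Given their values of $\theta$, the union of $N$ copies of $\V$ contains each $j$ independently with probability at most $2MN\pi_j$. The copies can therefore be drawn inside $\J_t$, using only $\J_t$ and independent randomness.\hfill$\square$

\medskip
Define the positive semidefinite matrices
\begin{equation}
U_j=\frac{P_{\V\cup\{j\}}-P_\V}{1-\pi_j},\qquad Z=\sum_j\gamma_jU_j,\qquad\bar Z=\sum_j\pi_jU_j.
\end{equation}
Each $U_j$ has rank at most one and norm at most $(1-\pi_j)^{-1}\le2$. Its range is orthogonal to that of $P_\V$. We write $\E_\V$ for the expectation over $\V$ alone.

\begin{lemma}\label{lem3}
For every design there are symmetric matrices $R$ and $\Delta$, depending on $\cS$, such that $0\preceq R\preceq I$, $RP_\cS=P_\cS$ and
\begin{equation}
R=\E_\V\big[P_\V+Z-\bar Z\big]+\Delta,\qquad\E\|\Delta\|_F^2\le\frac kM.\label{linear}
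\end{equation}
Moreover, $\E_\V\bar Z\preceq(2/M)I$.
\end{lemma}

\noindent\textit{Proof.}
First fix $\theta$. Let $\mathcal W$ be the union of $\cS$ and an independent set that contains each $j$ independently with probability $1-(1-\pi_j)^{\theta-1}$. Then $\mathcal W$ has the law of $\V$ given $\theta$. The matrix $R_\theta=\E(P_{\mathcal W}\mid\cS)$ satisfies $0\preceq R_\theta\preceq I$ and $R_\theta P_\cS=P_\cS$.

Put $\chi_j=(\mathbf 1_{\{j\in\mathcal W\}}-a_j)/\sqrt{a_j(1-a_j)}$, and expand $P_{\mathcal W}$ in the orthonormal basis of products of these variables:
$$P_{\mathcal W}=\sum_{B\subseteq\{1,\dots,p\}}F_B\prod_{j\in B}\chi_j,\qquad\sum_B\|F_B\|_F^2=\E\operatorname{rank}P_{\mathcal W}\le\theta k.$$
Given $\cS$, the $\chi_j$ are independent with means
$$\xi_j=\frac{(1-\pi_j)^{\theta-1}(\gamma_j-\pi_j)}{\sqrt{a_j(1-a_j)}}.$$
Thus $R_\theta=\sum_BF_B\prod_{j\in B}\xi_j$, where the $\xi_j$ are independent and centered. With $o_j=\pi_j/(1-\pi_j)$, Bernoulli's inequality gives
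$$\E\xi_j^2=\frac{o_j(1-a_j)}{a_j}=\frac{o_j}{(1+o_j)^\theta-1}\le\frac1\theta.$$
The sum $\Delta_\theta$ of the terms with $|B|\ge2$ therefore satisfies $\E\|\Delta_\theta\|_F^2\le\theta^{-2}\theta k\le k/M$.

The term with $B=\emptyset$ is $\E(P_\V\mid\theta)$. The term with $B=\{j\}$ is $\E(P_{\mathcal W}\mid\gamma_j)-\E P_{\mathcal W}$, a multiple of $\gamma_j-\pi_j$. At $\gamma_j=1$ it equals $\E(P_{\V\cup\{j\}}-P_\V\mid\theta)$, so it is $(\gamma_j-\pi_j)\E(U_j\mid\theta)$. Averaging over $\theta$ and using Jensen's inequality proves \eqref{linear}.

Since $da_j/d\theta=-(1-a_j)\log(1-\pi_j)$ and $-\log(1-\pi_j)\ge o_j/2$,
$$\frac d{d\theta}\E(P_\V\mid\theta)=\sum_j\log\frac1{1-\pi_j}\,\E(P_{\V\cup\{j\}}-P_\V\mid\theta)\succeq\frac12\E(\bar Z\mid\theta).$$
The integral of the left-hand side over $[M,2M]$ is at most $I$. This gives the last assertion.\hfill$\square$

\medskip
For fixed $\cS$ and $\bmu$, put
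$$H_\cS=\sum_{j\in\cS}\log\frac1{\pi_j},\qquad\Xi=\frac1T\int_1^{T+1}\E\big[\RSS(\A_t)-\|\be\|^2\big]dt.$$

\begin{lemma}\label{lem4}
Fix $\cS$ and $\bmu$, and let $K=8MN$ and $\tau\ge8\sigma^2$. Suppose that a vector $\bw=\bw(\V)$ and a number $v=v(\V)\ge0$ satisfy
\begin{equation}
(\br^T\bw)^2\le v\,\br^T(Z+\bar Z)\br\qquad\text{for all }\br\text{ with }P_\V\br=\mathbf 0.\label{cert}
\end{equation}
Then $\E\|\widehat\bmu-\bmu\|^2\le2\Xi+40\sigma^2\Phi$, and
\begin{equation}
\Xi\le\|\E_\V\bw-\bmu\|^2+\frac{\E_\V\|\bw\|^2}N+4\Big\{\tau\,(\E_\V v)\Big(H_\cS+H+\frac{2\Phi}T\Big)\Big\}^{1/2}.\label{master}
\end{equation}
\end{lemma}

\noindent\textit{Proof.}
The first assertion follows from \eqref{loss} and convexity. For the second, fix $t\ge1$ and take the coupling of Lemma \ref{lem2}. Put
$$\br=\y-P_{\A_t}\y,\qquad\Gamma_t=\sum_j(\gamma_j+\pi_j)G_j(\A_t).$$
If $\V\subseteq\A_t$, then $P_\V\br=\mathbf 0$ and
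$$\br^TU_j\br\le2\|P_{\V\cup\{j\}}\br\|^2\le2\|P_{\A_t\cup\{j\}}\br\|^2=2G_j(\A_t).$$
Hence $\br^T(Z+\bar Z)\br\le2\Gamma_t$ for each of the sets $\V_i$. Let $\bar\bw$ and $\bar v$ be the averages of $\bw(\V_i)$ and $v(\V_i)$ over $i$. By \eqref{cert}, $|\br^T\bar\bw|\le(2\bar v\Gamma_t)^{1/2}$. Since
$$\|\br\|^2=\br^T\y\le\tfrac12\|\br\|^2+\tfrac12\|\y-\bar\bw\|^2+\br^T\bar\bw,$$
we obtain
\begin{equation}
\RSS(\A_t)\le\|\y-\bar\bw\|^2+2(2\bar v\Gamma_t)^{1/2}.\label{greedy}
\end{equation}
The vector $\bar\bw$ is independent of $\be$. Therefore $\E[\|\y-\bar\bw\|^2-\|\be\|^2]=\E\|\bmu-\bar\bw\|^2$, which is at most the sum of the first two terms in \eqref{master}. By \eqref{gain} and \eqref{budget},
$$\frac1T\int_1^{T+1}\E\Gamma_t\,dt\le2\tau\Big(H_\cS+H+\frac{2\Phi}T\Big).$$
Take expectations in \eqref{greedy}, average over $t$, and apply the Cauchy-Schwarz inequality.\hfill$\square$

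\medskip
To prove Theorem \ref{theo1}, take $M=N=m$. The assumption gives $\tau\ge8\sigma^2$. Let
$$\bw=(P_\V+Z-\bar Z)\bmu,\qquad v=\bmu^T(Z+\bar Z)\bmu.$$
Condition \eqref{cert} follows from the Cauchy-Schwarz inequality for the forms $Z$ and $\bar Z$. Since $R\bmu=\bmu$, Lemma \ref{lem3} gives $\E_\V\bw-\bmu=-\Delta\bmu$. The $\gamma_j$ are independent, so
$$\E\|Z-\bar Z\|_F^2=\sum_j\pi_j(1-\pi_j)\E\|U_j\|_F^2\le2k.$$
We now average over $\cS$ and $\bmu$ as well. By \eqref{slab},
\begin{align*}
\E\|\Delta\bmu\|^2&\le g\sigma^2\E\|\Delta\|_F^2\le s^2/m,\\
\E\|\bw\|^2&\le\E\|\bmu\|^2+g\sigma^2\E\|Z-\bar Z\|_F^2\le3s^2,\\
\E v&\le g\sigma^2\E\tr(Z+\bar Z)\le4s^2.
\end{align*}
Furthermore, $\E H_\cS=H$ and $\E\Phi\le m^2H+24m^2k\le36m^2H$. From \eqref{master} and the Cauchy-Schwarz inequality,
\begin{equation}
\E\Xi\le\frac{4s^2}m+4\big(\tau\cdot4s^2\cdot74H\big)^{1/2}\le\frac{73s^2}m.\label{excess}
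\end{equation}
Since $40\sigma^2\E\Phi\le180s^2/m$, Lemma \ref{lem4} gives \eqref{main}. The bound on the model size follows from \eqref{budget}.\hfill$\square$

\section{Proof of Theorem 2}
\label{appB}

We apply Lemma \ref{lem4} with $M=3km/\delta$ and $N=\lceil mL\rceil$. The vector $\bw$ used above can be long when $\bmu$ is chosen adversarially, so we damp it. Put $Y=(I+\bar Z/L)^{-1}$, and let $\Omega$ be the event $Z\preceq2LY^{-1}$.

\medskip
\noindent Determination of the family $\mathcal F$:\\
Let $W$ be a sum of independent positive semidefinite matrices of norm at most $2$. The matrix Laplace transform bound of \citet[Lemmas 3.4 and 5.8]{Tropp2012} states that, for $u>0$,
$$\E\tr e^{uW}\le\tr\exp\Big(\frac{e^{2u}-1}2\,\E W\Big).$$
Apply this conditionally on $\V$, with $W=Y^{1/2}ZY^{1/2}$ and $u=(\log2)/2$. The mean $Y^{1/2}\bar ZY^{1/2}$ has eigenvalues in $[0,L]$ and trace at most $2k$. Subtract $\tr I$ from both sides, as in \citet[Chapter 7]{Tropp2015}, and use $e^{x/2}-1\le xe^{L/2}/L$ on $[0,L]$. Markov's inequality then gives
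$$\mathbb P(\Omega^c)=\mathbb P(\|W\|>2L)\le\frac{2ke^{L/2}}{L(2^L-1)}\le ke^{-L/6}=\frac k{M^4}.$$
Let $\Delta'=\E_\V[Z\mathbf 1_{\Omega^c}]$. Since $\|Z\|\le2|\cS|$ and $\E|\cS|^2\le2k^2$,
$$\E\|\Delta'\|\le\frac{2\sqrt2\,k^{3/2}}{M^2}\le\frac{\delta}{3\sqrt m}.$$
Define $\mathcal F$ as the family of sets $\cS$ for which
$$\|\Delta\|_F\le m^{-1/2},\qquad\|\Delta'\|\le m^{-1/2},\qquad H_\cS\le3H/\delta.$$
By Markov's inequality, each of these conditions fails with probability at most $\delta/3$.

\medskip
\noindent Determination of the risk bound:\\
Fix $\cS\in\mathcal F$ and $\bmu=P_\cS\bmu$ with $\|\bmu\|\le s$. Lemma \ref{lem3} gives
$$\E_\V Z\preceq R+\E_\V\bar Z-\Delta\preceq3I.$$
Take $\bw=P_\V\bmu+\mathbf 1_\Omega YZ\bmu$. On $\Omega$ we have $\|Z^{1/2}YZ^{1/2}\|=\|W\|\le2L$, and hence
\begin{equation}
ZYZ\preceq2LZ.\label{damp}
\end{equation}
The two terms of $\bw$ are orthogonal and $Y^2\preceq Y$. It follows that $\E_\V\|\bw\|^2\le(1+6L)s^2$.

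Next, write $YZ\bmu=Z\bmu-\bar Z\mathbf z$ with $\mathbf z=YZ\bmu/L$. From $Y\bar ZY\preceq LY$ and \eqref{damp} we get $\mathbf z^T\bar Z\mathbf z\le2\bmu^TZ\bmu$ on $\Omega$. Thus \eqref{cert} holds with $v=3\bmu^TZ\bmu$, and $\E_\V v\le9s^2$.

It remains to bound the bias. By \eqref{linear},
$$\bmu-\E_\V\bw=\Delta\bmu+\Delta'\bmu-(\E_\V\bar Z)\bmu+\E_\V[\mathbf 1_\Omega(I-Y)Z]\bmu.$$
On $\Omega$ we have $(I-Y)Z(I-Y)\preceq2L(I-Y)^2Y^{-1}\preceq2\bar Z$. For every unit vector $\mathbf u$, the Cauchy-Schwarz inequality therefore gives
$$\big|\E_\V[\mathbf 1_\Omega\mathbf u^T(I-Y)Z\bmu]\big|^2\le2\,\E_\V(\mathbf u^T\bar Z\mathbf u)\,\E_\V(\bmu^TZ\bmu)\le\frac{12s^2}M.$$
As $M\ge3m$, the four terms together give $\|\bmu-\E_\V\bw\|\le5s/\sqrt m$.

Finally, $\tau\ge8\sigma^2$, $H_\cS+H\le4H'$ and $Kk\le48m^2H'$, so that $\Phi\le145m^2H'$. Inserting these bounds in \eqref{master} yields $\Xi\le Cs^2/m$. The assumption on $s^2$ gives $\sigma^2\Phi\le Cs^2/m$, and Lemma \ref{lem4} completes the proof.\hfill$\square$

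\section{Proof of Theorem 3}
\label{appC}

Let $\rho$ and $\Pi^*$ be the prior and the exact posterior of $\cS$. Let $\nu=T^{-1}\int_1^{T+1}\nu_t\,dt$ be the law of the stopped chain given $\y$. Then
$$\KL(\nu\|\Pi^*)=\KL(\nu\|\rho)+\E_\nu\log\frac{p(\y)}{p(\y\mid\cS=\A)}.$$
Since $\pi_j\le q_j\le2K\pi_j$, the first term is at most $\KL(\nu\|Q)+\E_\nu|\A|\log(2K)$. For the second we use $\E\log p(\y)\le\E\log p(\y\mid\bmu)$ and
$$\log\frac{p(\y\mid\bmu)}{p(\y\mid\cS=\A)}=\frac{\RSS(\A)-\|\be\|^2}{2\sigma^2}+\frac{\|P_\A\y\|^2}{2\sigma^2(1+g)}+\frac{\operatorname{rank}P_\A}2\log(1+g).$$
The proof of Lemma \ref{lem1} gives $\E\|P_{\A_t}\y\|^2\le2s^2+20\sigma^2\E\Phi$. The assumption gives $g\ge5m^3$, and hence $2K\le g^2$. By \eqref{budget}, \eqref{excess} and convexity of the divergence,
\begin{equation}
\E\KL(\nu\|\Pi^*)\le C\Big(\frac{gk}m+m^2H\log g\Big)\le\frac{Cgk\log g}m.\label{klpost}
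\end{equation}
A kernel that preserves $\Pi^*$ cannot increase this divergence. So \eqref{klpost} also holds for the law $\nu'$ of the chain after the further steps.

Given $\y$, draw $(\cS',\bmu')$ from the posterior, independently of $(\cS,\bmu)$. Then $\cS'$ has law $\rho$, and $\be'=\y-\bmu'$ has the law of $\be$. Since $\bmu'-\bmu=P_{\cS\cup\cS'}(\be-\be')$ and $P_{\cS'}\y=\bmu'+P_{\cS'}\be'$,
$$\|P_{\cS'}\y-\bmu\|\le\|P_{\cS\cup\cS'}\be\|+2\|P_{\cS\cup\cS'}\be'\|.$$
Put $\zeta=\log\sum_\A(2p)^{-|\A|}\exp(\|P_\A\be\|^2/4\sigma^2)$, and define $\zeta'$ in the same way from $\be'$. Then $\zeta\ge0$, $\E e^\zeta\le e$, and $\|P_\A\be\|^2\le4\sigma^2(|\A|\log(2p)+\zeta)$ for all $\A$. Consequently,
$$\|P_{\cS'}\y-\bmu\|^2\le40\sigma^2\log(2p)\big(|\cS|+|\cS'|+\zeta+\zeta'\big).$$
H\"older's inequality now gives
$$\E\exp\Big(\frac{\|P_{\cS'}\y-\bmu\|^2}{160\sigma^2\log(2p)}\Big)\le\big(\E e^{|\cS|}\,\E e^\zeta\big)^{1/2}\le e^{k+1}.$$
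Apply \eqref{dv} to $\nu'$ and $\Pi^*$, conditionally on $(\bmu,\y)$, and then use Jensen's inequality. This gives
$$\E\|P_\A\y-\bmu\|^2\le160\sigma^2\log(2p)\big(\E\KL(\nu'\|\Pi^*)+k+1\big),$$
and \eqref{klpost} completes the proof.\hfill$\square$

\section{Proof of Theorem 4}
\label{appD}

Let $h=k/2$ and $n=h+p$. Take the columns $\mathbf x_j=(\mathbf f_j,\omega\mathbf e_j)$, where $\mathbf f_j=(1,j,\dots,j^{h-1})$, $\mathbf e_j$ is the $j$-th unit vector of $\mathbb R^p$, and $\omega>0$ is chosen below. Let $F$ project onto the last $p$ coordinates.

Any $h+1$ of the vectors $\mathbf f_j$ are linearly dependent. Hence every set of more than $h$ predictors supports a vector $\bb$ with $\bmu=F\bmu$ and $\|\bmu\|=s$. Any $h$ of the $\mathbf f_j$ are linearly independent, so $\max_{|\A|\le h}\|P_\A F\|\to0$ as $\omega\to0$.

With probability at least $1-2e^{-ch}$ we have $\|(I-F)\be\|^2\le2\sigma^2h$ and $\|F\be\|^2\le2\sigma^2p$. On this event $\|\y\|$ is bounded by a number that depends on neither $\omega$ nor $\bb$. We can therefore fix $\omega$ so that, on this event and for all $|\A|\le h$,
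\begin{equation}
\|P_\A\y\|^2\le2\sigma^2(h+1),\qquad\bmu^TP_\A\y\le s^2/4.\label{blind}
\end{equation}

Condition on such a $\y$. By reversibility, $\nu_t(\A)\le\Pi(\A)/\Pi(\emptyset)$ for all $t$ and $\A$. All rates are at most one. By detailed balance, the expected number of jumps from size $h-1$ to size $h$ up to time $T+1$ is therefore at most
$$(T+1)\,h\sum_{|\A|=h}\frac{\Pi(\A)}{\Pi(\emptyset)}\le e^h\,h\Big(\frac{2epq}h\Big)^he^{h+1}\le he^{1-h}.$$
Here we used \eqref{blind}, $\tau\ge\sigma^2$ and $2pq\le e^{-4}h$. If no such jump occurs, every visited model satisfies \eqref{blind}. In that case $\|\widehat\bmu-\bmu\|^2\ge s^2-2\bmu^T\widehat\bmu\ge s^2/2$.\hfill$\square$

\end{document}
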